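\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[american]{babel}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\Waste}{\textsc{Waste}}
\newcommand{\Wfault}{\textsc{Waste}_{\text{fault}}}
\newcommand{\Trfo}{T_{\text{RFO}}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{When to trust a fault predictor:\\ a short proof in the first-order model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns periodic checkpointing with a predictor that announces exact
fault dates. Aupy, Robert, Vivien and Zaidouni showed that, in their first-order
model, a prediction should be trusted exactly when it falls at least $C_p/p$ time
units into the period, where $C_p$ is the cost of a proactive checkpoint and $p$ is
the precision. We prove this theorem in one paragraph, for all randomized policies
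and with uniqueness, by charging proactive checkpoints to the predicted faults. In
the same model, we then obtain the optimal period from a single monotone equation.
\end{abstract}

\section{Introduction}
\label{sec.intro}

Applications on large platforms survive faults by saving their state periodically,
and the formulas of Young~\cite{young} and Daly~\cite{daly} tell how often to do so.
A fault predictor offers a second protection: an extra, \emph{proactive} checkpoint
can be taken just before an announced fault. This checkpoint has a cost $C_p$, and
only a fraction $p$ of the announcements are correct.

Which predictions deserve a checkpoint? Aupy, Robert, Vivien and
Zaidouni~\cite[Theorem~1]{arvz} gave the answer for exact prediction dates, in a
first-order model where each event is costed in isolation: ignore the predictions
that fall in the first $C_p/p$ time units of a period, and trust all others. Their
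proof cuts the period into intervals and writes the waste as a sum of integrals. An
auxiliary proposition optimizes the trust probability of each interval lying on one
side of $C_p/p$. The remaining interval is then split, and the proposition is applied
again. Working in the same model, we contribute the following:
\begin{itemize}
\item A one-paragraph proof of the theorem, with no partition, no auxiliary
  proposition and no optimization over probabilities. It covers every randomized
  policy and identifies all the optimal ones. Once false predictions are charged to
  correct ones, a predicted fault at date $t$ costs either $t$ or $C_p/p$, and the
  best choice is the smaller number.
\item A shorter derivation of the optimal period. One increasing function replaces
  the case analysis of~\cite[Section~4.3]{arvz}.
\item A criterion for the usefulness of a predictor with positive recall. If periods
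  are not capped, and the best period without prediction exceeds the regular
  checkpoint time, then the predictor lowers the optimal waste if and only if that
  period also exceeds $C_p/p$.
\end{itemize}
Weighing the cost of a protection against the expected loss is a classical idea, and
we make no claim to it.

Section~\ref{sec.framework} sets up the model, and Section~\ref{sec.predictions}
contains all the proofs, which rely on no outside result.
Section~\ref{sec.simulations} confronts the criterion with published simulations.
Earlier work is discussed in Section~\ref{sec.related}, before we conclude in
Section~\ref{sec.conclusion}.

\section{Framework}
\label{sec.framework}

The model is that of~\cite[Sections~2 and~4]{arvz}. We write $x_+=\max(x,0)$.

\subsection{Checkpointing strategy}

Each period has length $T$ and ends with a regular checkpoint of length $C$, where
$0<C\le T$. Every fault causes a downtime $D$ and a recovery $R$. The \emph{date}
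$t$ of an event (a fault or a prediction) is measured from the end of the last
regular checkpoint, and is uniform on $[0,T]$.

\subsection{Fault predictor}

Faults strike at rate $1/\mu$. The predictor has recall $r\in(0,1]$ and precision
$p\in(0,1]$. Thus unpredicted faults occur at rate $(1-r)/\mu$, and predictions at
rate $r/(p\mu)$.

To \emph{trust} a prediction is to take a proactive checkpoint of length $C_p>0$
that ends at the predicted date. This is feasible only if $t\ge C_p$. A
\emph{policy} is any measurable rule, possibly randomized, that trusts or ignores a
prediction according to its date, within this constraint. Given the date and the
decision, the prediction is correct with probability $p$. The policies considered
in~\cite{arvz} are those whose trust probability is a step function of~$t$.

\subsection{Objective: waste minimization}

The model is first-order in that interactions between events are neglected. Apart
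from $D+R$, an unpredicted fault costs $t$, hence $T/2$ on average, and a prediction
costs
\[
L=\begin{cases}
C_p & \text{if it is trusted,}\\
t & \text{if it is ignored and correct,}\\
0 & \text{if it is ignored and false.}
\end{cases}
\]
Weighting each cost by its rate defines the \emph{waste}, which is to be minimized:
\begin{equation}
\Waste=\frac CT+\Big(1-\frac CT\Big)\Wfault,
\qquad
\Wfault=\frac1\mu\Big(D+R+(1-r)\frac T2+\frac rp\,\E(L)\Big).
\label{eq.waste}
\end{equation}
For $T=C$, no work is done and every policy has waste $1$.

\section{Taking predictions into account}
\label{sec.predictions}

We first find the best policy for a given period (Section~\ref{sec.policy}), then
evaluate it (Section~\ref{sec.value}), and finally choose the period
(Section~\ref{sec.period}).

\subsection{Optimal policy}
\label{sec.policy}

With a predictor that is never wrong, there would be nothing to prove: each predicted
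fault costs either a checkpoint or the time $t$, and we pick the cheaper. Now, an
imprecise predictor makes us take $1/p$ checkpoints, on average, for each fault that
we intercept. It therefore behaves as a predictor that is never wrong, but whose
checkpoints cost
\[
\beta=\frac{C_p}{p}.
\]
This observation is the whole proof.

\begin{theorem}
\label{th.main}
In the model of Section~\ref{sec.framework}, fix $T>C$. A policy minimizes the waste
if and only if, with probability one, it trusts exactly the predictions whose date
lies in $[\beta,T]$ (an empty interval if $\beta>T$).
\end{theorem}

\begin{proof}
Let $X=\beta$ if the prediction is trusted, and $X=t$ if it is ignored. Given the
date and the decision, $L$ has mean $pX$, so $\frac rp\,\E(L)=r\,\E(X)$. By
Equation~\eqref{eq.waste}, minimizing the waste thus means minimizing $\E(X)$. But
\[
X\ \ge\ \min(t,\beta),
\]
and the right-hand side does not depend on the policy. For $t\ne\beta$, equality
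holds precisely when the prediction is ignored if $t<\beta$ and trusted if
$t>\beta$. This rule is feasible because $\beta\ge C_p$, so the optimal policies are
those that follow it almost surely.
\end{proof}

This is Theorem~1 of~\cite{arvz}, since the optimal policy is itself a step policy.
The proof never uses the shape of the law of $t$. It holds for any law on $[0,T]$
that does not depend on the policy, the decision at $t=\beta$ being free.

\subsection{Value of the waste}
\label{sec.value}

Under the optimal policy, $X=t-(t-\beta)_+$, whose mean is
$\frac T2-\frac{(T-\beta)_+^2}{2T}$. The least waste with period $T\ge C$ is therefore
\begin{equation}
W(T)=\frac CT+\frac1\mu\Big(1-\frac CT\Big)
\Big(D+R+\frac T2-r\,\frac{(T-\beta)_+^2}{2T}\Big).
\label{eq.W}
\end{equation}
This formula contains both cases of Equation~(15) of~\cite{arvz}. Setting $r=0$ in
it gives the waste $W_0(T)$ without a predictor.

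The simple policy of~\cite[Section~4.1]{arvz}, which trusts every feasible prediction
with the same probability $q$, is evaluated just as quickly. For $T>C_p$, a feasible
date has probability $1-C_p/T$ and mean $(T+C_p)/2$, so
\[
\E(X)=\frac T2+q\Big(1-\frac{C_p}{T}\Big)\Big(\beta-\frac{T+C_p}{2}\Big).
\]
We recover Equation~(14) of~\cite{arvz}. Within this class, $q=1$ is optimal if
$T\ge2\beta-C_p$, and $q=0$ is optimal otherwise.

\subsection{Waste minimization}
\label{sec.period}

Let $K=2(\mu-D-R)\,C$, and define for $T>0$
\[
G(T)=(1-r)\,T^2+r\min(T,\beta)^2+2r\beta C\Big(1-\frac\beta T\Big)_+ .
\]
The function $G$ is continuous and strictly increasing. Indeed, it equals $T^2$ up to
$\beta$; beyond $\beta$, no term decreases and the last one strictly increases.

\begin{theorem}
\label{th.period}
In the model of Section~\ref{sec.framework}, $W'(T)$ has the sign of $G(T)-K$. Hence,
on any interval $[C,T_{\max}]$, the unique optimal period is the least $T$ in the
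interval with $G(T)\ge K$, or $T_{\max}$ if there is none. If $r<1$, the unique
optimal period on $[C,+\infty)$ is the least $T\ge C$ with $G(T)\ge K$.
\end{theorem}

\begin{proof}
Equation~\eqref{eq.W} reads
\[
2\mu W(T)=T+\frac KT+2(D+R)-C-r\,(T-C)\Big(1-\frac\beta T\Big)_+^2 ,
\]
which is continuously differentiable. For $T\le\beta$ we get $2\mu T^2W'(T)=T^2-K$.
For $T\ge\beta$, the factor of $r$ is
$T-2\beta-C+\frac{\beta^2+2\beta C}{T}-\frac{\beta^2C}{T^2}$, so that
\[
2\mu T^2W'(T)=T^2-K-r\Big(T^2-\beta^2-2\beta C+\frac{2\beta^2C}{T}\Big).
\]
Both expressions equal $G(T)-K$. Thus $W$ strictly decreases while $G<K$, and
strictly increases afterwards. If $r<1$, then $G$ is unbounded and eventually
exceeds $K$.
\end{proof}

When $K>0$, we write $\Trfo=\sqrt K$ for the refined first-order period
of~\cite{arvz}.

\begin{corollary}
\label{cor.useful}
In the model of Section~\ref{sec.framework}, assume that $\Trfo>C$ and that all
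periods $T\ge C$ are allowed. The predictor strictly lowers the optimal waste if and
only if $\Trfo>C_p/p$, whatever its recall $r>0$.
\end{corollary}

\begin{proof}
Since $2\mu T^2W_0'(T)=T^2-K$, the function $W_0$ is minimal at $\Trfo$. If
$\Trfo>\beta$, then $W(\Trfo)<W_0(\Trfo)$ by Equation~\eqref{eq.W}. If
$\Trfo\le\beta$, then $G(\Trfo)=K$, so $W$ is also minimal at $\Trfo$, where it
equals $W_0$.
\end{proof}

\section{Comparison with published simulations}
\label{sec.simulations}

The simulations of~\cite[Section~5]{arvz} use $p\in\{0.4,\,0.82\}$ and
$C_p\in\{0.1C,\,C,\,2C\}$. The largest threshold is $\beta=5C$, for $p=0.4$ and
$C_p=2C$. All others are at most $2.5C$.

For synthetic traces, $C=R=600$~s and $D=60$~s. The period $\Trfo$ is $2869$~s on the
largest platform ($2^{19}$ processors), and at least $4154$~s on the others. For
log-based traces, $C=R=60$~s and $D=6$~s. The period $\Trfo$ is about $215$~s on the
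largest platform ($2^{17}$ processors), and above $310$~s on the others.

In each series, Corollary~\ref{cor.useful} therefore declares prediction useless in
exactly one setting: the largest platform, with $p=0.4$ and $C_p=2C$. These are the
two settings for which~\cite{arvz} reports no benefit. This agreement is only a
consistency check, since the simulations do not neglect interactions between events.

\section{Related work}
\label{sec.related}

The model, the threshold $C_p/p$ and the value of the optimal waste are due to Aupy,
Robert, Vivien and Zaidouni~\cite{arvz}. Theirs is the only complete proof of the
theorem that we know. To optimize the period, they treat $T\le\beta$ and $T\ge\beta$
separately, distinguish further cases according to the sign of one coefficient and to
whether $C\le\beta$, and compare the resulting candidates. Theorem~\ref{th.period}
shows that the waste never has more than one local minimum, so no comparison is
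needed. We have not seen this fact or Corollary~\ref{cor.useful} stated before.

The same authors studied a constant trust probability in~\cite{arvz12}, where the
price $C/p$ per intercepted fault is already visible in the waste formula, and
prediction windows in~\cite{windows}. Zhu et al.~\cite{zhu} extend the model
of~\cite{arvz} to several kinds of proactive actions. We have seen only the abstract
of that article, and cannot compare its proofs with ours.

For a single alert, the rule ``protect when the probability of the event times the
loss exceeds the cost'' is the cost--loss criterion of weather
forecasting~\cite{thompson,murphy}. It underlies the risk-based checkpointing of
Oliner and Sahoo~\cite{oliner}. As we recall it, Bouguerra et al.~\cite{bouguerra}
also decide on each alert by comparing the expected losses with and without a
proactive checkpoint. Charging some operations to others is the accounting method of
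amortized analysis~\cite{tarjan}.

The inequality in our proof is this cost--loss comparison divided by $p$, and the same
comparison is the sign of the integrand in~\cite[Proposition~1]{arvz}. What we remove
is the machinery around it. For a reader who would already derive the theorem by
averaging the single-alert rule, our gain on Theorem~\ref{th.main} is small. It lies
in the reduction to an error-free predictor, which gives optimality, uniqueness and
the value of the waste from the one variable $X$.

\section{Conclusion}
\label{sec.conclusion}

In the first-order model with exact prediction dates, a predictor of precision $p$ is
equivalent to an error-free one with checkpoint cost $C_p/p$. The trust threshold then
follows by taking the smaller of two numbers, and the optimal period from the
monotonicity of one function. This also explains why no intermediate level of trust
is ever needed, and why $C_p$ and $p$ enter the optimal waste only through their
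ratio.

As in~\cite{arvz}, the results do not cover interactions between events. In
particular, a checkpoint triggered by a false prediction also protects against a later
fault, and the model gives it no credit for this. Determining how far that effect
moves the threshold requires a finer analysis.

\begin{thebibliography}{99}

\bibitem{young}
J.~W. Young, A first order approximation to the optimum checkpoint interval,
Comm. of the ACM 17~(9) (1974) 530--531.

\bibitem{daly}
J.~T. Daly, A higher order estimate of the optimum checkpoint interval for restart
dumps, Future Generation Computer Systems 22~(3) (2006) 303--312.

\bibitem{arvz}
G.~Aupy, Y.~Robert, F.~Vivien, D.~Zaidouni, Checkpointing algorithms and fault
prediction, J. Parallel Distrib. Comput. 74~(2) (2014) 2048--2064. Numbering refers
to arXiv:1302.3752.

\bibitem{arvz12}
G.~Aupy, Y.~Robert, F.~Vivien, D.~Zaidouni, Impact of fault prediction on
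checkpointing strategies, arXiv:1207.6936 (2012).

\bibitem{windows}
G.~Aupy, Y.~Robert, F.~Vivien, D.~Zaidouni, Checkpointing strategies with prediction
windows, arXiv:1302.4558 (2013).

\bibitem{zhu}
L.~Zhu et al., Optimizing the fault-tolerance overheads of HPC systems using
prediction and multiple proactive actions, J. Supercomputing (2015),
doi:10.1007/s11227-015-1458-0.

\bibitem{thompson}
J.~C. Thompson, On the operational deficiencies in categorical weather forecasts,
Bull. Amer. Meteor. Soc. 33 (1952) 223--226.

\bibitem{murphy}
A.~H. Murphy, The value of climatological, categorical and probabilistic forecasts in
the cost-loss ratio situation, Monthly Weather Review 105 (1977) 803--816.

\bibitem{oliner}
A.~Oliner, R.~Sahoo, Evaluating cooperative checkpointing for supercomputing systems,
in: Proc. IPDPS'06 (SMTPS workshop), 2006.

\bibitem{bouguerra}
M.~S. Bouguerra, A.~Gainaru, L.~Bautista Gomez, F.~Cappello, S.~Matsuoka,
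N.~Maruyama, Improving the computing efficiency of HPC systems using a combination of
proactive and preventive checkpointing, in: Proc. IPDPS'13, 2013.

\bibitem{tarjan}
R.~E. Tarjan, Amortized computational complexity, SIAM J. Algebraic Discrete Methods
6~(2) (1985) 306--318.

\end{thebibliography}
\end{document}
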